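\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

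\title{Learning with Nonlinear Shared Representations:\\ Minimax Rates from Two Samples per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative learning, $M$ clients holding $N$ samples in total train $k$ shared features, typically a deep network, and each client fits its own linear head. For a general feature class of complexity $\cC$, the best available bound on the error of the learned features is $(\cC+Mk)/N$. It is vacuous when clients have fewer than $k$ samples, and it does not vanish as more clients join. We prove that the optimal rate is $(\cC+\sqrt{\cC Mk})/N$, and that it improves to $\cC/N+M\cC/(N^2\lambda_k)$ when the $k$-th eigenvalue of the client diversity operator is $\lambda_k$. The upper bounds need two samples per client, or three if the common covariate distribution is unknown. They allow heavy-tailed noise and approximately shared features, and they contain no condition number.

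For well-represented clients we also determine the sample complexity of each individual feature class of bounded leverage, up to logarithmic factors, in terms of its local metric entropy. The two phases that Niu, Su, Xu and Yang found for linear subspaces therefore govern all these classes. The main tool is a filtered local average whose error in any prescribed direction is far smaller than its error in norm, with exponentially high probability and under second moments only.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-task learning, pretraining and personalized federated learning rest on the same arrangement. Many data sources jointly pay for an expensive feature map, and each source then solves a small problem on top of it. The arrangement matters most when the sources are numerous and each holds little data. How accurately can the features be learned in that regime?

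Suppose that client $i\in[M]$ has $n_i$ samples $(x_{ij},y_{ij})$ with $x_{ij}\sim P$ and
\begin{equation}\label{eq:model}
\E[y_{ij}\mid x_{ij}]=f_i(x_{ij}),\qquad f_i=\alpha_i^\top\phi^\star .
\end{equation}
The feature map $\phi^\star\colon\cX\to\R^k$ belongs to a given class, and the heads $\alpha_i\in\R^k$ are unknown. Write $N=\sum_in_i$. We judge an estimate by the mean squared error with which its linear span approximates the $f_i$. How well the clients cover the features is measured by the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the \emph{client diversity operator} on $L^2(P)$,
\begin{equation}\label{eq:D}
D=\frac1N\sum_{i=1}^Mn_i\,f_i\otimes f_i .
\end{equation}

For linear features on $\R^d$, Niu, Su, Xu and Yang \cite{niu} proved that the squared principal angle error has order
\begin{equation}\label{eq:niu}
\frac{d}{N\lambda_k}+\frac{Md}{N^2\lambda_k^2},
\end{equation}
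up to logarithms, when $\lambda_1\asymp\lambda_k$. Two samples per client suffice, and the second term is the price of spreading the data thinly. Their estimator takes the singular vectors of a $d\times d$ matrix, so it is tied to linear features. They close by asking about deep architectures and about representations that are only approximately shared.

The theory for general feature classes is much weaker. It analyzes joint empirical risk minimization over features and heads \cite{baxter,maurer,tjj20,du,zhang}. For a class of log-cardinality or log-covering number $\cC$, the strongest bounds have order $(\cC+Mk)/N$. With $n$ samples per client this never falls below $k/n$, however many clients take part. The rate \eqref{eq:niu} has no such floor. It has been unclear whether this is a benefit of linearity or a general fact.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
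\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Previous bounds} & \textbf{This work (optimal)}\\ \hline
No diversity assumption & $\frac{\cC}{N}+\frac{Mk}{N}$ & $\frac{\cC}{N}+\frac{\sqrt{\cC Mk}}{N}$\\ \hline
Diversity $\lambda_k>0$ & $\frac{\cC}{N}+\frac{Mk}{N}$ & $\frac{\cC}{N}+\frac{M\cC}{N^2\lambda_k}$\\ \hline
Local sample size for vanishing error & $n\gg k$ & $n\ge2$\\ \hline
\end{tabular}
\caption{Error of the learned features for a general class of complexity $\cC$. Dividing by $\lambda_k$ bounds the sum of the squared sines of the principal angles.}
\label{tab:rates}
\end{table}

\subsection{Main Results}

We show that it is a general fact, and we find the optimal rates.

\paragraph{Optimal rates for arbitrary classes.}
Theorem~\ref{thm:finite} gives one estimator that attains both rates in Table~\ref{tab:rates} without knowing $\lambda_k$. The features need only be square integrable, and the sizes $n_i\ge2$ may be unequal. The theorem is an oracle inequality, so \eqref{eq:model} need only hold approximately. Corollary~\ref{cor:tight} shows that both rates are optimal up to absolute constants.

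\paragraph{A characterization for each class.}
Theorems~\ref{thm:local} and~\ref{thm:lower} treat each class separately. Let $H(r)$ be its local metric entropy at scale $r$, and suppose that $\lambda_1\asymp\lambda_k\asymp\lambda$. For every class of bounded leverage, the condition
\begin{equation}\label{eq:law}
\min\Big\{N\lambda,\ \frac{N^2\lambda^2}{M}\Big\}\ \gtrsim\ \sup_{r\ge\eps}\frac{H(r)}{r^2}
\end{equation}
is necessary for subspace error of order $\eps$ with equal local sizes. Up to a factor $\log^2N$, it is also sufficient. The left side of \eqref{eq:law} describes the clients and the right side describes the class. In particular, the transition between the two phases occurs at $N/M\asymp1/\lambda$ for all these classes.

\paragraph{Deep architectures.}
Theorem~\ref{thm:unknown} removes the knowledge of $P$ at the cost of a third sample per client. Corollary~\ref{cor:deep} then gives the rates of Table~\ref{tab:rates} with $\cC=\widetilde O(p+k^2)$ for networks and transformers with $p$ parameters. This answers the statistical part of both questions in \cite{niu}. Our estimators search over the class, and we do not claim that they run in polynomial time.

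\subsection{Algorithmic and Analytical Innovations}

We start from the device used in \cite{niu} of multiplying two independent local averages, called replicas. Such products compare two candidate representations without bias and with the right variance. But a union bound over $e^{\cC}$ candidates needs exponential tails, and whitened nonlinear features can be heavy-tailed. A median over groups of clients would require $M\gtrsim\cC$, which fails whenever the network has more parameters than there are clients.

We therefore give the replicas different jobs. The first is reweighted by a spectral filter and proposes a test function for each client. The second evaluates these functions. With few local samples the proposal is mostly noise, so the usual guarantee for a robust mean estimator, a bound in norm, is not enough. Lemma~\ref{lem:filter} shows that at confidence $1-e^{-t}$ and total variance $T$, the squared error is $O(t+T)$ in norm but only $O(t+\sqrt{Tt})$ in any prescribed direction. This is how $\sqrt{\cC Mk}$ replaces $Mk$.

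When $P$ is unknown, the empirical Gram matrices of the features need not be uniformly accurate. We use instead that each of them is the \emph{exact} Gram matrix of some distribution close to $P$, and that the comparison is stable under such a change of distribution.

\subsection{Notation and Organization}

Functions carry the norm and inner product of $L^2(P)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. We write $[a]_\ell$ for $a$ clipped to $[-\ell,\ell]$, and often use $|a-[a]_\ell|\le a^2/\ell$. The letters $c,C$ denote positive absolute constants whose values may change.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. Sections~\ref{sec:app} and~\ref{sec:ext} give applications and extensions. The proofs are in Sections~\ref{sec:proof-up} and~\ref{sec:proof-low} and in the appendix.

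\section{Related Work}\label{sec:related}

\paragraph{Statistical Rates for Linear Representations.}
The closest work is \cite{niu}, which sharpened the bounds of \cite{tjj21,du,duchi}. We borrow from it the replicas and the use of Gaussian heads in the lower bound. Products of independent local statistics appear earlier in \cite{kong,duchi}, and \cite{duchi} observes that an unknown noise covariance can hide the information in a single sample. Cai, Chakraborty and Kpotufe \cite{cai} recently removed the condition number from the upper bound of \cite{niu}, for linear regression with $n\gtrsim d$ and for single-index models with Gaussian design. Their representation is still an exactly shared linear subspace.

\paragraph{General Feature Classes.}
The analysis of joint empirical risk minimization began with Baxter \cite{baxter}. It was developed with slow rates in \cite{maurer,tjj20} and with fast rates in \cite{du,zhang}. Several of these results allow client-specific covariate distributions or general losses, which ours do not. All of them pay for estimating every head. Aliakbarpour et al.\ \cite{alia} avoid this cost in realizable classification. They use $k+2$ samples per task and a number of tasks exponential in $k$.

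\paragraph{Sparse Functional Data.}
It is classical that the eigenfunctions of a smooth random curve can be estimated from a few observations per curve, for example by smoothing off-diagonal products \cite{yao,hall,paul}. That literature concerns smoothness classes and randomly drawn curves, and its sharp rates are for a fixed number of components. Here the class is arbitrary, the heads are deterministic, and the dependence on $k$ and $\lambda_k$ is the main question.

\paragraph{Tournaments and Robust Means.}
Estimation by pairwise tests, and the role of local entropy, are due to Le Cam and Birg\'e \cite{lecam,birge}. Sub-gaussian mean estimation under second moments is due to Lugosi and Mendelson \cite{lm}. Spectral filters attain it \cite{dl,dkp,hlz}, and we take the duality and Gaussian rounding step of Lemma~\ref{lem:filter} from those papers. Filters have also been used for robust Gaussian mean testing \cite{canonne}. What we add is the bound in a prescribed direction. The conditioning argument behind Theorem~\ref{thm:unknown} follows an idea of Csisz\'ar \cite{csiszar}.

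\section{Model and Assumptions}\label{sec:model}

All records $(x_{ij},y_{ij})$ are independent, and the $n_i\ge2$ records of client $i$ are identically distributed. The covariates have a common law $P$ on an arbitrary space $\cX$, known until Section~\ref{sec:ext}. The regression function of client $i$ is $f_i$. The noise distribution may depend on the client and on the covariate.

\begin{assumption}[Responses]\label{ass:y}
One of the following holds.
\begin{itemize}
\item[(a)] $\E[y_{ij}^2\mid x_{ij}]\le\sigma^2$ almost surely for all $i,j$, with $\sigma$ known.
\item[(b)] $N^{-1}\sum_{i,j}\E\exp(y_{ij}^2/8)\le64$. In this case we set $\sigma^2=8\log(512N)$, and the estimators use $[y_{ij}]_\sigma$ in place of $y_{ij}$.
\end{itemize}
\end{assumption}

Case (a) allows heavy-tailed noise. Case (b) allows unbounded $f_i$, and its constants only fix the scale.

A \emph{representation} is a subspace $V\subset L^2(P)$ of dimension at most $k$, such as the span of the coordinates of a feature map. Let $\Pi_V$ be the orthogonal projection onto $V$.

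\begin{definition}[Error and distance]
For representations $V$ and $W$, put
\[
\cL(V)=\frac1N\sum_{i=1}^Mn_i\|f_i-\Pi_Vf_i\|^2=\tr\big((I-\Pi_V)D\big),\qquad
\rho(V,W)=\frac{\|\Pi_V-\Pi_W\|_{\rm HS}}{\sqrt2}.
\]
\end{definition}

The metric $\rho$ is at most $\sqrt k$. For $k$-dimensional subspaces, $\rho^2$ is the sum of the squared sines of the principal angles. If $\lambda_k>0$, let $V^\star$ be the span of $k$ leading eigenfunctions of $D$. Then $D\succeq\lambda_k\Pi_{V^\star}$, and $\rho^2(V,V^\star)\le\tr((I-\Pi_V)\Pi_{V^\star})$ with equality when $\dim V=k$. Hence
\begin{equation}\label{eq:curv}
\lambda_k\,\rho^2(V,V^\star)\le\cL(V).
\end{equation}
If moreover every $f_i$ lies in $V^\star$ and $\dim V=k$, then $\cL(V)\le\lambda_1\rho^2(V,V^\star)$.

\begin{definition}[Represented instances and local entropy]\label{def:local}
Let $\cV$ be a class of $k$-dimensional representations. An instance is \emph{$(\lambda,\kappa)$-represented in $\cV$} if all $f_i$ lie in one $V^\star\in\cV$ and $0<\lambda\le\lambda_k\le\lambda_1\le\kappa\lambda$. Let $e^{H(r)}$ be the supremum of the cardinalities of subsets of $\cV$ that lie within distance $r$ of one member of $\cV$ and have pairwise distances greater than $r/2$. Put
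\[
\cE(\eps)=\sup_{r\ge\eps}\frac{H(r)}{r^2},\qquad
\cI(\lambda)=\min\Big\{N\lambda,\frac{N^2\lambda^2}{M}\Big\}.
\]
\end{definition}

\section{Estimator and Error Upper Bound}\label{sec:upper}

\subsection{The Estimator}

\subsubsection{Limitations of Joint Least Squares}

The floor $k/n$ in the earlier bounds is a real property of the estimator they analyze.

\begin{example}
Let $P$ be uniform on $[2k]$ and $n_i\equiv n$. Let $V$ and $W$ consist of the functions supported on the first and on the last $k$ points. On the first $k$ points let $y=f_i(x)=\pm\gamma$, where $\gamma^2=\frac14\min\{1,k/n\}$. On the others let $y$ be a fair random sign. Then $\cL(V)=0$ and $\cL(W)=\frac18\min\{1,k/n\}$.

A local least-squares fit in $V$ explains $n\gamma^2/2=\frac18\min\{n,k\}$ of the sum of squares in expectation. A fit in $W$ explains one unit per occupied point, or $k(1-(1-\frac1{2k})^n)\ge\frac14\min\{n,k\}$ in expectation. As $M\to\infty$, joint least squares over $\{V,W\}$ therefore selects $W$ with probability tending to one.
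\end{example}

\subsubsection{A Warm-up: Comparing Two Representations}

At client $i$, fix disjoint index sets $J_i,J_i'$ of a common size $m_i$ with $n_i/5\le m_i\le n_i/2$, for instance $m_i=\lfloor n_i/2\rfloor$. Take representations $V,W$ and an orthonormal basis $(\phi_r)$ of $V$, and put
\[
A=(I-\Pi_W)\Pi_V,\qquad a(x)=\sum_r\phi_r(x)\,(I-\Pi_W)\phi_r .
\]
For each $x$, the function $a(x)$ lies in the finite-dimensional space $F=(I-\Pi_W)V$, and $\E[y_{ij}a(x_{ij})]=Af_i$. Let $g_i$ be the average of $y_{ij}a(x_{ij})$ over $J_i$. The average of $y_{ij}g_i(x_{ij})$ over $J_i'$ is then unbiased for $\ip{Af_i}{f_i}$. Exchanging $V$ and $W$ and subtracting leads to an unbiased estimate of $\cL(W)-\cL(V)$, because
\begin{equation}\label{eq:diff}
\ip{(I-\Pi_W)\Pi_Vf}{f}-\ip{(I-\Pi_V)\Pi_Wf}{f}=\|f-\Pi_Wf\|^2-\|f-\Pi_Vf\|^2 .
\end{equation}
This estimate may have no moments beyond the second, so it cannot be used across a large class.

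\subsubsection{Filtered Replicas}

Fix $t>0$. Choose weights $w_{ij}\in[0,1]$, $j\in J_i$, that minimize the convex function
\begin{equation}\label{eq:filter}
\sum_{i}\sum_{j\in J_i}(1-w_{ij})+\frac{t}{\sigma^2}\max_{i}\Big\|\frac1{m_i}\sum_{j\in J_i}w_{ij}\,y_{ij}^2\,a(x_{ij})\otimes a(x_{ij})\Big\| ,
\end{equation}
taking the minimizer of least Euclidean norm. Define
\[
g_i=\frac1{m_i}\sum_{j\in J_i}w_{ij}y_{ij}a(x_{ij}),\qquad
s^2=\sigma^2\sum_i\frac{n_i^2}{m_i}\|g_i\|^2,\qquad
Q_t(V,W)=\sum_i\sum_{j\in J_i'}\Big[\frac{n_i}{m_i}y_{ij}g_i(x_{ij})\Big]_{s/\sqrt t}.
\]
The comparison statistic is $\Delta_t(V,W)=\big(Q_t(V,W)-Q_t(W,V)\big)/N$. For a finite class $\cV$, the estimator is
\begin{equation}\label{eq:est}
\widehat V\in\argmin_{W\in\cV}\ \max_{V\in\cV}\ \Delta_t(V,W).
\end{equation}

\subsection{Error Upper Bound}

With the convention $1/0=\infty$, define
\begin{equation}\label{eq:rate}
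\cR(t)=\frac{\sigma^2t}{N}+\min\Big\{\frac{\sigma^2\sqrt{Mkt}}{N},\ \frac{\sigma^4Mt}{N^2\lambda_k}\Big\}.
\end{equation}

\begin{theorem}\label{thm:finite}
Let $\cV$ be any finite class of representations, and suppose that Assumption~\ref{ass:y} holds. Let $\delta\in(0,1)$ and $t=\log(14|\cV|^2/\delta)$. With probability at least $1-\delta$, the estimator \eqref{eq:est} satisfies
\[
\cL(\widehat V)\le6\min_{V\in\cV}\cL(V)+C\,\cR(t).
\]
\end{theorem}

If $\lambda_k>0$ and all $f_i$ lie in one member $V^\star$ of $\cV$, then \eqref{eq:curv} turns this into
\[
\rho^2(\widehat V,V^\star)\le C\Big(\frac{\sigma^2t}{N\lambda_k}+\frac{\sigma^4Mt}{N^2\lambda_k^2}\Big).
\]
This has the form of \eqref{eq:niu}, and it holds for every spectrum because $\lambda_1$ does not appear.

\subsubsection{Rates for Individual Classes}

Letting $t$ depend on the pair being compared gives a bound that adapts to the geometry of the class, which may now be infinite.

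\begin{theorem}\label{thm:local}
Let $\cV$ be any class of $k$-dimensional representations, and let $\eps,\lambda>0$ satisfy $\cI(\lambda/\sigma^2)\ge C\,\cE(\eps)$ for a sufficiently large absolute constant $C$. There is an estimator such that, on every $(\lambda,\kappa)$-represented instance satisfying Assumption~\ref{ass:y},
\[
\Pr\big(\rho(\widehat V,V^\star)\le5\sqrt\kappa\,\eps\big)\ge0.99 .
\]
\end{theorem}

\section{Minimax Lower Bound}\label{sec:lower}

Let $K_V(x,x')=\sum_r\phi_r(x)\phi_r(x')$, where $(\phi_r)$ is an orthonormal basis of $V$. The \emph{leverage} $K_V(x,x)$ has mean $k$.

\begin{theorem}\label{thm:lower}
Let $n_i\equiv n\ge2$ and $M\ge128k$. Let $\cV$ be any class of $k$-dimensional representations with $K_V(x,x)\le1/(4\lambda)$ almost everywhere for each $V\in\cV$. Suppose that $\cI(\lambda)<\cE(\eps)/1024$. Then for every estimator there is a $(\lambda,9)$-represented instance satisfying Assumption~\ref{ass:y}(b) on which
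\[
\Pr\big(\rho(\widehat V,V^\star)>\eps/4\big)\ge1/4 .
\]
The estimator may know $P$ and $\lambda$, and may output a representation outside $\cV$.
\end{theorem}

Assumption~\ref{ass:y}(b) forces $k\lambda=O(1)$. So for a class with leverage $O(k)$, the theorem covers all feasible $\lambda$ up to a constant factor. Since $\cI(\lambda/\sigma^2)\ge\cI(\lambda)/\sigma^4$ for $\sigma\ge1$, combining it with Theorem~\ref{thm:local} gives \eqref{eq:law}.

\begin{corollary}\label{cor:char}
Let the sizes and the class be as in Theorem~\ref{thm:lower}, and let $\kappa\ge9$. Consider all $(\lambda,\kappa)$-represented instances satisfying Assumption~\ref{ass:y}(b), and require success probability $0.99$. The condition $\cI(\lambda)\ge C\cE(\eps)\log^2N$ is sufficient for error $5\sqrt\kappa\,\eps$ in $\rho$. The condition $\cI(\lambda)\ge c\,\cE(\eps)$ is necessary for error $\eps/4$.
\end{corollary}

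The same construction shows that Theorem~\ref{thm:finite} is sharp with no logarithmic gap in the rate.

\begin{corollary}\label{cor:tight}
Let $n_i\equiv n\ge2$, $M\ge128k$, $L\ge2$ and $0<k\lambda\le1/(16\log(100Mk))$. There are a law $P$ and a class of $L$ representations with the following property. For every estimator there is a $(\lambda,9)$-represented instance, satisfying Assumption~\ref{ass:y}(a) with $\sigma^2=3$, on which with probability at least $1/4$,
\[
\cL(\widehat V)\ge c\min\Big\{k\lambda,\ \frac{\log L}{N}+\frac{M\log L}{N^2\lambda}\Big\}.
\]
\end{corollary}

The term $k\lambda$ is needed because $\cL(V)\le\tr D\le9k\lambda$ for every $V$. The choice $k\lambda=(\log L+\sqrt{Mk\log L})/N$, whenever it lies in the permitted range, makes the lower bound a constant multiple of this same quantity. That is the first rate of Table~\ref{tab:rates}.

\section{Applications}\label{sec:app}

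\subsection{Nonparametric and Linear Features}

Let $e^{G(r)}$ be the largest size of a subset of $\cV$ with pairwise distances greater than $r$. Suppose that $G(r)\asymp k(\sqrt k/r)^\gamma$ whenever $r/\sqrt k$ is below a constant. This is the order of the entropy when each of $k$ orthogonal features ranges over its own class with entropy exponent $\gamma>0$. For $\beta$-H\"older functions of $d_0$ variables, the exponent is $d_0/\beta$.

For small $\eps/\sqrt k$ we then have $\cE(\eps)\asymp(\sqrt k/\eps)^{2+\gamma}$. The upper bound follows from $H(r)\le G(r/2)$. For the lower bound, the count \eqref{eq:count} below gives $G(\eps)\le G(2^j\eps)+\frac434^j\eps^2\cE(\eps)$, and $G(2^j\eps)\le G(\eps)/2$ for a large constant $j$. If the leverage is $O(k)$ and $\lambda$ is a small constant multiple of $1/k$, Corollary~\ref{cor:char} shows that the minimax order of $\rho^2/k$ is, up to logarithms,
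\[
\Big(\frac kN+\frac{Mk^2}{N^2}\Big)^{2/(2+\gamma)}\wedge1 .
\]

The linear model of \cite{niu} is also covered, including its unknown client-specific covariances $\Gamma_i$. In case (a), the proofs of Theorems~\ref{thm:finite} and~\ref{thm:local} use only a known inner product for which
\begin{equation}\label{eq:moments}
\E[y_{ij}g(x_{ij})]=\ip{f_i}{g},\qquad \E[y_{ij}^2g(x_{ij})^2]\le\sigma^2\|g\|^2 .
\end{equation}
On linear functions with the Euclidean inner product, \eqref{eq:moments} holds with $f_i=\Gamma_i\theta_i^\star$ as soon as $y_{ij}$ and the one-dimensional marginals of $x_{ij}$ have bounded fourth moments. The Grassmannian has $H(r)=O(dk)$. For bounded $\kappa$, Theorem~\ref{thm:local} therefore bounds the average squared sine $\rho^2/k$ by the order \eqref{eq:niu}, without logarithms.

\subsection{Transferring Representations to New Clients}

\begin{corollary}\label{cor:transfer}
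Suppose that a new client has $n_0\ge2$ records satisfying Assumption~\ref{ass:y}(a). Suppose that its regression function $f_0$ is drawn independently of the training data, with $\E[f_0\otimes f_0]\preceq\nu D$. Let $\widehat f_0$ be its least-squares fit in $\widehat V$, clipped at $\sigma$. Conditionally on the training data,
\[
\E\|\widehat f_0-f_0\|^2\le8\nu\,\cL(\widehat V)+\frac{C\sigma^2k\log n_0}{n_0}.
\]
\end{corollary}

\begin{proof}
Theorem 11.3 of \cite{gyorfi} applies to a $k$-dimensional linear space when the conditional variance is at most $\sigma^2$ and $|f_0|\le\sigma$. It bounds the risk of clipped least squares by $8\|f_0-\Pi_{\widehat V}f_0\|^2+C\sigma^2k(1+\log n_0)/n_0$. The mean of $\|f_0-\Pi_{\widehat V}f_0\|^2$ is at most $\nu\tr((I-\Pi_{\widehat V})D)$.
\end{proof}

Thus only the client that wants a predictor needs more than $k$ samples. The clients that supply the representation do not.

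\section{Extensions to Unknown Distributions and Deep Architectures}\label{sec:ext}

Now let $P$ be unknown and $n_i\ge3$. Take $m_i=\lfloor n_i/3\rfloor$, and pool the $N_0\ge N/3$ covariates that belong to neither replica. For feature maps $\phi$ and $\psi$, the statistic $\Delta_t$ of their spans depends on $P$ only through the Gram matrix of the $2k$ coordinates. We compute it from the empirical Gram matrix of the pool. Bases are written as linear combinations of these coordinates by any fixed rule that depends only on that matrix.

Without assumptions on $P$, a linear combination of features can be large on a set that the sample misses. We therefore clip the learned predictors and compete with bounded ones:
\[
\cL^-(\phi)=\frac1N\sum_in_i\inf_{\alpha}\big\|f_i-[\alpha^\top\phi]_1\big\|^2,\qquad
\cL^+(\phi)=\frac1N\sum_in_i\inf_{\alpha:\,\|\alpha^\top\phi\|_\infty\le3}\big\|f_i-\alpha^\top\phi\big\|^2 .
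\]
We also assume that the features have finite precision. After rescaling, they are then integer-valued.

\begin{theorem}\label{thm:unknown}
Let $\Phi$ be a finite set of maps $\cX\to\{-B,\dots,B\}^k$, where $B\ge1$. Suppose that $n_i\ge3$ and that Assumption~\ref{ass:y}(a) holds with $\sigma=1$. For $\delta\in(0,1)$ put
\[
t_0=\log(2|\Phi|^2/\delta)+4k^2\log(3NB^2),\qquad t=100t_0 .
\]
Let $\widehat\phi$ be given by \eqref{eq:est} with empirical Gram matrices. For every $P$, with probability at least $1-\delta$,
\[
\cL^-(\widehat\phi)\le24\min_{\phi\in\Phi}\cL^+(\phi)+C\,\cR(t).
\]
\end{theorem}

\begin{corollary}[Deep architectures]\label{cor:deep}
Let $\phi_\vartheta\colon\cX\to\R^k$, $\vartheta\in[-1,1]^p$, satisfy $\|\phi_\vartheta(x)\|\le\Lambda$ and $\|\phi_\vartheta(x)-\phi_{\vartheta'}(x)\|\le\Lambda\|\vartheta-\vartheta'\|_\infty$ for all $x$, where $\Lambda\ge2$. Suppose that $n_i\ge3$, that Assumption~\ref{ass:y}(a) holds with $\sigma=1$, and that
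\[
f_i=\alpha_i^\top\phi_{\vartheta^\star}+e_i,\qquad\|\alpha_i\|\le\Lambda,\qquad\|e_i\|_\infty\le1 .
\]
Let $\cC=(p+k^2)\log(\Lambda kN)+\log(1/\delta)$. There is an estimator, depending on neither $P$ nor $\lambda_k$, such that with probability at least $1-\delta$,
\[
\cL^-(\widehat\phi)\le C\Big(\frac1N\sum_in_i\|e_i\|^2+\frac{\cC}{N}+\min\Big\{\frac{\sqrt{\cC Mk}}{N},\frac{M\cC}{N^2\lambda_k}\Big\}\Big).
\]
\end{corollary}

\begin{proof}
Round the parameters and the outputs toward zero to multiples of $\eta=1/(2\Lambda^2kN)$. This gives a class with $|\Phi|\le(3/\eta)^p$ and $B\le\Lambda/\eta$. The rounded version $\bar\phi$ of $\phi_{\vartheta^\star}$ satisfies $|\alpha_i^\top(\bar\phi-\phi_{\vartheta^\star})|\le\Lambda(\Lambda+\sqrt k)\eta\le1/N$. Hence $|\alpha_i^\top\bar\phi|\le3$ and $\cL^+(\bar\phi)\le\frac2N\sum_in_i\|e_i\|^2+2/N^2$. Apply Theorem~\ref{thm:unknown}, in which $t\le C\cC$.
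\end{proof}

For ReLU networks and softmax transformers of fixed depth with bounded inputs and weights, the two conditions on $\phi_\vartheta$ hold with $\Lambda$ polynomial in the size of the architecture. The functions $e_i$ are arbitrary client-specific departures from the shared representation.

\section{Proof of the Upper Bounds in Theorems \ref{thm:finite}, \ref{thm:local} and \ref{thm:unknown}}\label{sec:proof-up}

All three theorems follow from one statement about a fixed pair.

\begin{proposition}\label{prop:pair}
Suppose that Assumption~\ref{ass:y} holds. Fix representations $V,W$ and $t>0$. With probability at least $1-14e^{-t}$,
\begin{equation}\label{eq:pair}
\big|\Delta_t(V,W)-\cL(W)+\cL(V)\big|\le\frac{\cL(V)+\cL(W)}4+C_0\sigma^2\,\frac{t+\rho(V,W)\sqrt{Mt}}{N},
\end{equation}
where $C_0$ is an absolute constant. This remains true if at most $t$ records, at prescribed positions, are overwritten by prescribed values.
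\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
With probability at least $1-\delta$, inequality \eqref{eq:pair} holds for all pairs. By \eqref{eq:curv} and the triangle inequality,
\begin{equation}\label{eq:rho}
\rho^2(V,W)\le\min\big\{k,\ 2(\cL(V)+\cL(W))/\lambda_k\big\}.
\end{equation}
By the AM--GM inequality, the last term of \eqref{eq:pair} is therefore at most $\frac14(\cL(V)+\cL(W))+C\cR(t)$. Thus, for all pairs,
\begin{equation}\label{eq:sandwich}
\tfrac12\cL(W)-\tfrac32\cL(V)-C\cR(t)\le\Delta_t(V,W)\le\tfrac32\cL(W)+C\cR(t).
\end{equation}
Let $V_0$ minimize $\cL$ over $\cV$. The definition of $\widehat V$ gives
\[
\tfrac12\cL(\widehat V)-\tfrac32\cL(V_0)-C\cR(t)\le\Delta_t(V_0,\widehat V)\le\max_V\Delta_t(V,V_0)\le\tfrac32\cL(V_0)+C\cR(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $\cI=\cI(\lambda/\sigma^2)$, $\cE=\cE(\eps)$ and $r_j=2^j\eps$.

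\emph{Step 1: A net.} By Definition~\ref{def:local}, a ball of radius $r$ in $\cV$ is covered by $e^{H(r)}$ balls of radius $r/2$ with centers in $\cV$. Iterate this from radius $r_j$ down to radius $\eps/2$. If $\mathcal N\subset\cV$ has pairwise distances greater than $\eps$, then each final ball contains at most one point of $\mathcal N$. So for $V\in\cV$,
\begin{equation}\label{eq:count}
\big|\{W\in\mathcal N:\rho(V,W)\le r_j\}\big|\le\exp\Big(\sum_{l=0}^jH(r_l)\Big)\le\exp\big(\tfrac43\cE r_j^2\big).
\end{equation}
Since $\rho\le\sqrt k$, such sets have bounded size. Fix a maximal one. It contains some $V_0$ with $\rho(V_0,V^\star)\le\eps$.

\emph{Step 2: A tournament.} Choose $c_1>0$ with $C_0(c_1+\sqrt{c_1})\le1/16$. For distinct $V,W\in\mathcal N$, say that $V$ beats $W$ if $\Delta_t(V,W)\ge0$ at $t=c_1\cI\rho^2(V,W)$. By antisymmetry, at least one of the two beats the other. Let $R(W)$ be the largest distance from $W$ to a point that beats it, or zero if there is none. Let $\widehat V$ minimize $R$ over $\mathcal N$. Then
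\[
\rho(\widehat V,V_0)\le\max\{R(\widehat V),R(V_0)\}=R(V_0),
\]
and it suffices to show that $R(V_0)\le4\sqrt\kappa\,\eps$ with probability at least $0.99$.

\emph{Step 3: Distant points lose.} Let $W\in\mathcal N$ have $\rho=\rho(V_0,W)>4\sqrt\kappa\,\eps$. Then $\cL(W)\ge\lambda\rho^2/4$ and $\cL(V_0)\le\kappa\lambda\eps^2\le\lambda\rho^2/16$. By the definition of $\cI$, the last term of \eqref{eq:pair} is at most $C_0(c_1+\sqrt{c_1})\lambda\rho^2\le\lambda\rho^2/16$. So \eqref{eq:pair} implies
\[
\Delta_t(V_0,W)\ge\big(\tfrac3{16}-\tfrac5{64}-\tfrac1{16}\big)\lambda\rho^2>0 .
\]
Hence $W$ beats $V_0$ with probability at most $14\exp(-c_1\cI\rho^2)$.

Group these points into shells $r_{j-1}<\rho\le r_j$ with $j\ge1$. Take the constant of the theorem so large that $c_1\cI/4\ge(\frac43+12)\cE$. By \eqref{eq:count}, shell $j$ contributes probability at most $14\exp(-12\cE r_j^2)$. If $j_0$ is the first nonempty shell, then $V_0$ and a point of that shell show that $\cE r_{j_0}^2\ge H(r_{j_0})\ge\log2$. The total is at most $14\sum_{l\ge0}2^{-12\cdot4^l}<0.01$.
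\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Since $|f_i|\le1$, we have $\cL^-\le1$. We may therefore assume that $t\le N$. Fix $\phi,\psi\in\Phi$.

\emph{Step 1: A distribution with the observed Gram matrix.} Let $\widehat\Gamma$ be the empirical Gram matrix of $(\phi,\psi)$ on the pool. The entries of $N_0\widehat\Gamma$ are integers bounded by $NB^2$, so $\widehat\Gamma$ takes at most $(3NB^2)^{4k^2}$ values. Except with probability $\delta/(2|\Phi|^2)$, it takes a value $\Gamma$ with $\Pr(\widehat\Gamma=\Gamma)\ge e^{-t_0}$. Condition on such a value. The replicas are independent of the pool, so their law is unchanged.

Let $\widetilde P$ be the conditional law of one pooled covariate. By exchangeability, the Gram matrix of $(\phi,\psi)$ under $\widetilde P$ is exactly $\Gamma$. The conditional law of the whole pool has divergence $\log(1/\Pr(\widehat\Gamma=\Gamma))\le t_0$ from $P^{\otimes N_0}$. Divergence from a product measure is at least the sum of the marginal divergences, so $N_0\KL(\widetilde P\|P)\le t_0$. With $\omega=(d\widetilde P/dP)^{1/2}$, this gives
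\[
h^2:=\|\omega-1\|^2\le\KL(\widetilde P\|P)\le3t_0/N\le0.03 .
\]
Consider the model with covariate law $\widetilde P$ and the original conditional laws of the responses. It satisfies Assumption~\ref{ass:y}(a) with the same $f_i$, and the statistic we compute is exactly its $\Delta_t$. Let $\widetilde\cL$ and $\widetilde\rho$ be its error and distance.

\emph{Step 2: Changing the measure.} Let $O=\{\omega<1/2\}$, so that $P(O)\le4h^2$. The number of replica records with covariate in $O$ has mean at most $12t_0$. By the Chernoff bound, it exceeds $t$ with probability at most $e^{-t+21t_0}$.

Condition on the positions and values of these records, assuming there are at most $t$. The remaining records are independent with covariate law $P_0=P(\cdot\mid O^c)$. On $O^c$,
\[
\omega^{-2}=(1-\omega)^2(1+1/\omega)^2+2-\omega^2\le9(1-\omega)^2+2-\omega^2 .
\]
The right side is positive on $O$, and its integral under $P$ is $1+9h^2$. Therefore
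\[
\int\Big(\frac{dP_0}{d\widetilde P}\Big)^2d\widetilde P=\frac1{P(O^c)^2}\int_{O^c}\omega^{-2}\,dP\le\frac{1+9h^2}{(1-4h^2)^2}\le e^{25h^2}.
\]
If the remaining records had covariate law $\widetilde P$, then by Proposition~\ref{prop:pair}, inequality \eqref{eq:pair} for $\widetilde\cL$ and $\widetilde\rho$ would fail with probability at most $14e^{-t}$. By Cauchy--Schwarz, under $P_0$ it fails with probability at most $(14e^{-t+75t_0})^{1/2}$. Since $t=100t_0$ and $t_0\ge1$, the two failure probabilities of this step sum to at most $e^{-t_0}\le\delta/(2|\Phi|^2)$.

\emph{Step 3: Returning to $P$.} Let $V$ and $W$ be the spans of $\phi$ and $\psi$. Multiplication by $\omega$ embeds $L^2(\widetilde P)$ isometrically in $L^2(P)$, so $\widetilde\rho(V,W)=\rho(\omega V,\omega W)$. Also $\|f_i-\omega g\|\le h+\|f_i-g\|_{L^2(\widetilde P)}$, so $\cL(\omega V)\le2\widetilde\cL(V)+2h^2$, and likewise for $W$. Applying \eqref{eq:rho} to $\omega V$ and $\omega W$ gives
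\[
\widetilde\rho^{\,2}(V,W)\le\min\big\{k,\ 4(\widetilde\cL(V)+\widetilde\cL(W)+2h^2)/\lambda_k\big\}.
\]
Since $h^2\le\cR(t)$, we obtain \eqref{eq:sandwich} with $\widetilde\cL$ in place of $\cL$.

A function bounded by $4$ has norms under $P$ and $\widetilde P$ that differ by at most $4h$. Clipping at $1$ does not increase the pointwise distance to $f_i$. Hence $\cL^-\le2\widetilde\cL+32h^2$ and $\widetilde\cL\le2\cL^++32h^2$ for both maps, and
\[
\tfrac14\cL^-(\psi)-3\cL^+(\phi)-C\cR(t)\le\Delta_t(\phi,\psi)\le3\cL^+(\psi)+C\cR(t).
\]
This no longer involves $\widetilde P$, and it holds for all pairs with probability at least $1-\delta$. Conclude as in the proof of Theorem~\ref{thm:finite}.
\end{proof}

It remains to prove the proposition. The following lemma, proved in the appendix, controls the filter.

\begin{lemma}[Filtered sums]\label{lem:filter}
Let $X_1,\dots,X_m$ be independent random vectors in a Euclidean space with $\sum_j\E X_jX_j^\top\preceq I$ and $\sum_j\E\|X_j\|^2\le T$. Put $\theta=\sum_j\E X_j$. Fix a vector $u$ and $t\ge1$, and let $q=t+\sqrt{Tt}$. With probability at least $1-5e^{-t}$, the following holds for every sequence $(X_j')$ that differs from $(X_j)$ in at most $t$ places. If $w\in[0,1]^m$ minimizes
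\[
\sum_j(1-w_j)+t\Big\|\sum_jw_jX_j'X_j'^\top\Big\|,
\]
then $\widehat\theta=\sum_jw_jX_j'$ satisfies
\[
\|\widehat\theta-\theta\|\le Cq/\sqrt t,\qquad|\ip{\widehat\theta-\theta}{u}|\le C\sqrt q\,\|u\| .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
The claim is vacuous for $t<1$, so let $t\ge1$. First assume case (a) and rescale so that $\sigma=1$. Put
\[
S=N(\cL(V)+\cL(W)),\qquad T=2M\rho^2(V,W),\qquad q=t+\sqrt{Tt}.
\]

\emph{Step 1: The first replica.} For $j\in J_i$, let $X_{ij}\in F^M$ equal $y_{ij}a(x_{ij})/\sqrt{m_i}$ in block $i$ and zero in the other blocks. For $g\in F$ we have $\ip{a(x)}{g}=(A^*g)(x)$. By \eqref{eq:moments}, the sum of the second moment matrices of the $X_{ij}$ is block diagonal, with each block at most $AA^*\preceq I$. Its trace is at most $T$, because
\[
\|A\|_{\rm HS}^2\le\|(I-\Pi_W)\Pi_V\|_{\rm HS}^2+\|(I-\Pi_V)\Pi_W\|_{\rm HS}^2=2\rho^2(V,W).
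\]
The program \eqref{eq:filter} is that of Lemma~\ref{lem:filter}, with $\theta_i=\sqrt{m_i}Af_i$ and $\widehat\theta_i=\sqrt{m_i}g_i$. Take $u_i=(n_i/\sqrt{m_i})\Pi_Ff_i$. Since $F\perp W$ and $n_i\le5m_i$, we have $\|u\|^2\le5N\cL(W)\le5S$. Since $\|Af_i\|\le\|f_i-\Pi_Wf_i\|+\|f_i-\Pi_Vf_i\|$ and $2m_i\le n_i$, we have $\|\theta\|^2\le S$. So with probability at least $1-5e^{-t}$,
\begin{equation}\label{eq:first}
\Big|\sum_in_i\ip{g_i-Af_i}{f_i}\Big|=|\ip{\widehat\theta-\theta}{u}|\le C\sqrt{qS},\qquad
s\le5\|\widehat\theta\|\le5\sqrt S+\frac{Cq}{\sqrt t}.
\end{equation}

\emph{Step 2: The second replica.} Condition on the first replicas. The variables $(n_i/m_i)y_{ij}g_i(x_{ij})$, $j\in J_i'$, are independent. Their means sum to $\sum_in_i\ip{g_i}{f_i}$, and their second moments sum to at most $s^2$. Clipping at $s/\sqrt t$ shifts the total mean by at most $s\sqrt t$. Overwriting $t$ records changes the clipped sum by at most $2s\sqrt t$. Bernstein's inequality \eqref{eq:bern} therefore gives, with probability at least $1-2e^{-t}$,
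\[
\Big|Q_t(V,W)-\sum_in_i\ip{g_i}{f_i}\Big|\le Cs\sqrt t .
\]
If $s=0$, both sides vanish. Combining this with \eqref{eq:first} and $t\le q$ gives
\[
\Big|Q_t(V,W)-\sum_in_i\ip{Af_i}{f_i}\Big|\le C(\sqrt{qS}+q).
\]

\emph{Step 3: Conclusion.} Exchange $V$ and $W$, subtract using \eqref{eq:diff}, and restore $\sigma$. With probability at least $1-14e^{-t}$,
\begin{equation}\label{eq:raw}
N\big|\Delta_t(V,W)-\cL(W)+\cL(V)\big|\le C\big(\sqrt{\sigma^2qS}+\sigma^2q\big).
\end{equation}
The AM--GM inequality gives \eqref{eq:pair}.

In case (b), the clipped responses satisfy (a). Let $\bar f_i$ and $\bar\cL$ be their regression functions and error. Since $(|y|-\sigma)_+^2\le(y^2-\sigma^2)_+\le8e^{(y^2-\sigma^2)/8}$, we have $\sum_in_i\|f_i-\bar f_i\|^2\le512Ne^{-\sigma^2/8}=1$. Hence $\sqrt{N\bar\cL}$ and $\sqrt{N\cL}$ differ by at most $1$ at every representation. As $\sigma^2q\ge1$, inequality \eqref{eq:raw} for $\bar\cL$ implies \eqref{eq:raw} for $\cL$ with a larger constant.
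\end{proof}

\section{Proof of the Lower Bound in Theorem \ref{thm:lower}}\label{sec:proof-low}

As in \cite{niu}, the heads are Gaussian. For nonlinear features the variance of a single response can reveal $K_V(x,x)$, and this may be more informative than all pairs of responses together. We cancel it with an input-dependent noise variance. For features of constant leverage, the noise below is homoscedastic.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: A local packing.} Write $\cI=\cI(\lambda)$. By hypothesis, there are $r\ge\eps$ and $V_1,\dots,V_L\in\cV$ with pairwise distances in $(r/2,2r]$ and $\log L>1024\,\cI r^2$. In particular $L\ge2$.

\emph{Step 2: Constructing the instances.} Given $V$ with orthonormal basis $\phi=(\phi_1,\dots,\phi_k)$, draw independent $\alpha_i\sim N(0,I_k)$ and set $f_i=2\sqrt\lambda\,\alpha_i^\top\phi$. The law of $f_i$ does not depend on the basis. Let $y_{ij}=f_i(x_{ij})+\xi_{ij}$, where given $x_{ij}=x$ the noise is an independent centered Gaussian with variance
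\[
1\quad\text{if }n\lambda\ge1,\qquad\qquad 2-4\lambda K_V(x,x)\in[1,2]\quad\text{if }n\lambda<1 .
\]

With probability at least $1-2e^{-z^2/2}$, the singular values of an $M\times k$ standard Gaussian matrix lie within $\sqrt k+z$ of $\sqrt M$ \cite[Theorem II.13]{ds}. Take $z=\sqrt M/4$. Except with probability $2e^{-M/32}<0.04$, they lie in $[\sqrt M/2,3\sqrt M/2]$, and then the instance is $(\lambda,9)$-represented.

After averaging over the heads, $y_{ij}$ given $x_{ij}$ is a centered Gaussian with variance at most $2$, so $\E e^{y_{ij}^2/8}\le\sqrt2$. By Markov's inequality, the heads violate Assumption~\ref{ass:y}(b) with probability at most $\sqrt2/64<0.03$.

\emph{Step 3: Bounding the divergences.} Let $\mathbb P_V$ be the law of one client's data with the head integrated out. Fix $V,W$ in the packing and write $\rho=\rho(V,W)$.

Suppose that $n\lambda\ge1$. Choose principal bases $\phi,\psi$ of $V,W$, with angles $\beta_l\in[0,\pi/2]$. Then $\sum_l\|\phi_l-\psi_l\|^2=2\sum_l(1-\cos\beta_l)\le2\rho^2$. Revealing the head can only increase the divergence, so
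\[
\KL(\mathbb P_V\|\mathbb P_W)\le\frac n2\cdot4\lambda\cdot2\rho^2=4n\lambda\rho^2 .
\]

Suppose that $n\lambda<1$. Given the covariates $x_1,\dots,x_n$, the responses are $N(0,\Sigma_V)$. The matrix $\Sigma_V\succeq I$ has diagonal entries $2$ and off-diagonal entries $4\lambda K_V(x_j,x_l)$. With $Z=\Sigma_V-\Sigma_W$, the divergences between the two Gaussians in the two directions sum to $\frac12\tr(\Sigma_W^{-1}Z\Sigma_V^{-1}Z)\le\frac12\|Z\|_{\rm HS}^2$. The diagonal of $Z$ vanishes, and for $j\ne l$,
\[
\E\big(K_V(x_j,x_l)-K_W(x_j,x_l)\big)^2=\|\Pi_V-\Pi_W\|_{\rm HS}^2=2\rho^2 .
\]
Hence $\KL(\mathbb P_V\|\mathbb P_W)\le16n^2\lambda^2\rho^2$.

In both cases, the divergence for all $M$ clients is at most $16\,\cI\rho^2\le64\,\cI r^2\le\frac1{16}\log L$.

\emph{Step 4: Applying Fano's inequality.} If $L\ge4$, draw $V^\star$ uniformly from the packing. By Fano's inequality, every test misidentifies it with probability at least $1-\frac1{16}-\frac{\log2}{\log L}>0.4$. If $L\in\{2,3\}$, draw it uniformly from $\{V_1,V_2\}$. By Pinsker's inequality, the error probability is at least $\frac12(1-\sqrt{(\log3)/32})>0.4$.

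If $\rho(\widehat V,V^\star)\le r/4$, then the packing point nearest to $\widehat V$ is $V^\star$. So $\rho(\widehat V,V^\star)>r/4$ with probability above $0.4$. By Step 2, this event occurs together with an admissible instance with probability above $0.33$. Some admissible instance therefore has error probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Let $x=(b,z_0,\dots,z_L)$ be uniform on $[k]\times\{\pm1\}^{L+1}$. For $a\in[L]$, let $V_a$ have the orthonormal basis
\[
\sqrt k\,\mathbf 1\{b=l\}\,(z_0\cos\beta+z_a\sin\beta),\qquad l\in[k].
\]
The leverage is at most $2k\le1/(4\lambda)$. All pairwise distances equal $r$, where $r^2=k(1-\cos^4\beta)$. Choose $\beta$ so that $r^2=\min\{k,\log L/(2048\,\cI(\lambda))\}$, and apply the preceding proof to this packing.

Except with probability $0.02$, every coordinate of every head has square at most $2\log(100Mk)$. Then $f_i^2\le16k\lambda\log(100Mk)\le1$, so Assumption~\ref{ass:y}(a) holds with $\sigma^2=3$. Since $0.33-0.02>1/4$, some such instance has $\rho(\widehat V,V^\star)>r/4$ with probability at least $1/4$. On this event \eqref{eq:curv} gives $\cL(\widehat V)\ge\lambda r^2/16$. Finally, $\lambda/\cI(\lambda)=\max\{1/N,M/(N^2\lambda)\}$.
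\end{proof}

\section{Conclusion and Future Directions}

A shared representation can be learned without learning the clients' heads, whatever the feature class. The cost $Mk$ of the heads in the classical bounds is replaced by $\min\{\sqrt{\cC Mk},M\cC/(N\lambda_k)\}$. For well-represented clients and bounded leverage, the sample complexity is determined by local entropy and the single quantity $\cI(\lambda)$.

Three questions remain open. The characterization for individual classes assumes a bounded condition number and loses a factor $\log^2N$, and it would be good to remove both restrictions. For nonlinear features we assumed a common covariate distribution, and we do not know the rates for general classes under unknown covariate shift. Finally, it would be useful to attain these rates by minimizing a single training loss in place of a tournament.

\appendix
\section{Proof of the Lemma in Section \ref{sec:proof-up}}

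\subsection{Auxiliary Results}

Bernstein's inequality states that if $Z_j$ are independent with $|Z_j|\le b$ and $\sum_j\E Z_j^2\le\nu$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big|\sum_j(Z_j-\E Z_j)\Big|\le C(\sqrt{\nu t}+bt).
\end{equation}
We also use its uniform version, Talagrand's inequality \cite{massart}. Let $X_j$ be independent, and let $\mathcal G$ be a countable family of functions with $|g|\le b$ and $\sum_j\E g(X_j)^2\le\nu$. Then $Z=\sup_{g\in\mathcal G}|\sum_j(g(X_j)-\E g(X_j))|$ satisfies, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:tal}
Z\le2\E Z+C(\sqrt{\nu t}+bt).
\end{equation}
Finally, let $\mathcal G$ consist of the functions $\varphi(\ip{v}{\cdot})$ with $\|v\|\le1$, where $\varphi$ is $K$-Lipschitz and $\varphi(0)=0$. By continuity it can be treated as countable. Symmetrization and the contraction principle \cite[Theorem 4.12]{lt} give
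\begin{equation}\label{eq:contr}
\E Z\le4K\Big(\sum_j\E\|X_j\|^2\Big)^{1/2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:filter}}

For a unit vector $v$, write $a_j(v)=\ip{v}{X_j'}$.

\emph{Step 1: Two uniform bounds.} Let $\varphi(z)$ be $\min\{1,tz^2\}$ or $[\sqrt t\,z]_1$. Both functions are $2\sqrt t$-Lipschitz and satisfy $|\varphi(z)|\le\min\{1,\sqrt t|z|\}$. Apply \eqref{eq:tal} with $b=1$ and $\nu=t$, together with \eqref{eq:contr}. With probability at least $1-2e^{-t}$, both centered suprema are at most $C(\sqrt{tT}+t)=Cq$.

Passing from $X$ to $X'$ changes each sum by at most $2t$. The first sum has mean at most $t$. The mean of the second differs from $\sqrt t\ip{v}{\theta}$ by at most $t$. Hence, for all unit $v$,
\begin{equation}\label{eq:unif}
\sum_j\min\{1,t\,a_j(v)^2\}\le Cq,\qquad
\Big|\sum_j[a_j(v)]_{1/\sqrt t}-\ip{v}{\theta}\Big|\le\frac{Cq}{\sqrt t}.
\end{equation}

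\emph{Step 2: The value of the program.} The norm of a positive semidefinite matrix is its largest inner product with a matrix $R\succeq0$ of trace one. By the minimax theorem, the value of the program is
\[
\max_R\ \min_{w}\ \sum_j\big(1-w_j+t\,w_jX_j'^\top RX_j'\big)=\max_R\ \sum_j\min\{1,tX_j'^\top RX_j'\}.
\]
Fix $R$ and let $\zeta\sim N(0,R)$. With probability at least $0.3$ we have $\ip{\zeta}{X_j'}^2\ge X_j'^\top RX_j'$. Using \eqref{eq:unif} and $\E\|\zeta\|^2=1$,
\begin{align*}
0.3\sum_j\min\{1,tX_j'^\top RX_j'\}
&\le\E_\zeta\sum_j\min\{1,t\ip{\zeta}{X_j'}^2\}\\
&\le\E_\zeta\Big[(1+\|\zeta\|^2)\sum_j\min\{1,t\,a_j(\zeta/\|\zeta\|)^2\}\Big]\le Cq .
\end{align*}
So every minimizer satisfies $\sum_j(1-w_j)\le Cq$, and $\sum_jw_ja_j(v)^2\le Cq/t$ for all unit $v$. For every $\ell>0$ it follows that
\begin{equation}\label{eq:split}
\Big|\ip{v}{\widehat\theta}-\sum_j[a_j(v)]_\ell\Big|\le\sum_j(1-w_j)\big|[a_j(v)]_\ell\big|+\frac{Cq}{t\ell}.
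\end{equation}

\emph{Step 3: The bound in norm.} Take $\ell=1/\sqrt t$. The right side of \eqref{eq:split} is at most $Cq/\sqrt t$ for all unit $v$. Together with \eqref{eq:unif}, this gives $\|\widehat\theta-\theta\|\le Cq/\sqrt t$.

\emph{Step 4: The bound in the prescribed direction.} Assume $u\ne0$. Take $v=u/\|u\|$ and the higher level $\ell=\sqrt q/t$, and abbreviate $a_j=a_j(v)$. Put
\[
b_j=\big|[a_j]_\ell\big|\,\mathbf 1\{|a_j|>q^{-1/2}\}.
\]
First let $X'=X$. The independent variables $[a_j]_\ell$ are bounded by $\ell$ and have second moments summing to at most $1$. The same holds for the $b_j$. Their means satisfy
\[
\Big|\sum_j\E[a_j]_\ell-\ip{v}{\theta}\Big|\le\frac1\ell\le\sqrt q,\qquad
\sum_j\E b_j\le\sqrt q\sum_j\E a_j^2\le\sqrt q .
\]
Since $\sqrt t+\ell t\le2\sqrt q$, inequality \eqref{eq:bern} and its one-sided form give, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:fixed}
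\Big|\sum_j[a_j]_\ell-\ip{v}{\theta}\Big|\le C\sqrt q,\qquad\sum_jb_j\le C\sqrt q .
\end{equation}
Changing $t$ vectors moves each sum by at most $2t\ell=2\sqrt q$, so \eqref{eq:fixed} holds for every admissible $X'$ after enlarging $C$. By Step 2,
\[
\sum_j(1-w_j)\big|[a_j]_\ell\big|\le q^{-1/2}\sum_j(1-w_j)+\sum_jb_j\le C\sqrt q .
\]
Also $q/(t\ell)=\sqrt q$. Substituting into \eqref{eq:split} and using \eqref{eq:fixed} gives $|\ip{v}{\widehat\theta-\theta}|\le C\sqrt q$. The events of Steps 1 and 4 hold together with probability at least $1-5e^{-t}$. \qed

\end{document}
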